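\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eiid}{\epsilon^{(\mathrm{iid})}}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\allowdisplaybreaks

\title{The Exact Constant in Finite-Blocklength Bounds\\ for Rich Nonlattice Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete memoryless channels with any number of inputs, whose rows are positive and linearly independent, whose capacity-achieving input has full support, and whose outputs satisfy a richness condition. A random channel has these properties with probability tending to one as the number of outputs grows, but the binary symmetric channel does not. For such channels we prove that no codebook of length $n$ improves on the error probability of the best ensemble of i.i.d.\ codewords by more than $o(n^{-1/2})$. If the channel is also nonlattice, we determine the logarithm of the largest code size at a fixed error probability up to $o(1)$. The answer is the same for the average error probability and for the maximal error probability with a deterministic decoder.
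\end{abstract}

\section{Introduction}

Suppose that we compute the error probability of a random codebook exactly, with no union bound and with every tie accounted for. A gap to the best converse remains. Is it the fault of the codebook or of the converse? Haim, Kochman and Erez \cite{HKE} display this gap in their study of tie-breaking. At a fixed error probability, it concerns the constant term in the expansion
\[
\log M^*(n,\epsilon)=nC-\sigma\sqrt n\,\Phi^{-1}(1-\epsilon)+\tfrac12\log n+O(1)
\]
for nonsingular channels of capacity $C$ and dispersion $\sigma^2>0$ \cite{PPV,TT,Moulin}. Under regularity assumptions, Moulin \cite{Moulin} bounded the constant from both sides. His bounds are one nat apart for weakly symmetric nonlattice channels. For other channels even the leading behavior of the constant as $\epsilon\to0$, called the channel skewness, is in general only bounded \cite{YKE}.

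We show that the converse is at fault, for a class of channels that we call rich (Definition~\ref{def:rich}). These channels have positive, linearly independent rows and a capacity-achieving input of full support, and their likelihoods are sufficiently varied. The input alphabet is arbitrary, and neither symmetry nor the absence of ties is needed. For every input alphabet the class contains open sets, and it contains most channels with many outputs. Theorem~\ref{thm:main} says that on a rich channel, the best i.i.d.\ ensemble is optimal up to $o(n^{-1/2})$ in error probability. The binary symmetric channel (BSC), which is the numerical example of \cite{HKE}, is not rich, and we prove nothing about it.

The maximal error probability raises a second question. In \cite{HKE}, linearity is used to carry an average-error bound over to the maximal error with a deterministic decoder, for additive channels. Can the same be done for the true optimum, without symmetry? For rich nonlattice channels it can. Theorem~\ref{thm:const} gives the constant explicitly, and it is the same under both criteria.

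Exact asymptotics of random coding at a fixed rate are due to Honda \cite{Honda}. For the Gaussian channel, Taricco \cite{Taricco} shows that random codes fall short of the cone-packing bound by Euler's constant, and reports a draft which lowers that bound by $0.0529$ nats. Hoehner and Kur \cite{HK} prove that random partial coverings of the $d$-dimensional sphere are asymptotically optimal among antipodal families of $e^{o(\sqrt d)}$ caps. Their tool is a Gaussian correlation inequality, which is not available here. We borrow two ideas from statistical mechanics. The first is that invariance under independent random displacements forces Poisson statistics \cite{Liggett,RA}. The second is to obtain identities from the stability of a partition function under a change of one observation, in the spirit of \cite{AC}. Most of the work lies in proving that the best candidates of an \emph{arbitrary} codebook are displaced independently.

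\section{Notation and Background}

The channel $W(y|x)$ is memoryless, with an input alphabet $\mathcal X$ of size $q\ge2$ and a finite output alphabet $\mathcal Y$. Logarithms are natural, and $\Phi,\varphi$ are the standard normal distribution function and density. However ties are broken, maximum-likelihood (ML) decoding of the codebook $\xx_1,\dots,\xx_M$ succeeds with average probability
\begin{align}\label{eq:ML}
\frac1M\sum_{\yy}\max_m W(\yy|\xx_m).
\end{align}
Let $\epsilon^*(n,M)$ be the least average error probability of a codebook. Let $\eiid(n,M)$ be the least ensemble-average error probability when the codewords are drawn independently from a distribution $\Pi$ on $\mathcal X^n$, the minimum being over all $\Pi$. Its exact expression for given $\Pi$, ties included, is \cite[Thm.~15]{PPV}. We write $M^*(n,\epsilon)$ for the largest code size with average error at most $\epsilon$, and $\overline M{}^*(n,\epsilon)$ for the largest size with maximal error at most $\epsilon$ under a deterministic decoder.

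The letters $c,K$ denote positive constants that do not depend on $n$ and may change from line to line. A quantity is \emph{negligible} if it decays faster than every power of $n$.

\begin{definition}[Regular channels]
A channel is regular if its entries are positive, its rows are linearly independent, and its capacity-achieving input $P$, which is then unique, has full support.
\end{definition}

For a regular channel put $Q=PW$ and $\ell(x,y)=\log\frac{W(y|x)}{Q(y)}$. Every row has divergence $C$ from $Q$, so the mutual information of an input distribution $p$ satisfies
\begin{align}\label{eq:concave}
I(p)=C-D(pW\|Q)\le C-c|p-P|^2 .
\end{align}

For $\cA\subseteq\mathcal Y$, the \emph{restriction} of the channel to $\cA$ is obtained by conditioning on $Y\in\cA$, and merging inputs whose rows are proportional on $\cA$. Denote its transition matrix by $V$, and denote by $P_0$ and $Q_0=P_0V$ the laws of its input and output under $P\times W$ given $Y\in\cA$. For a distribution $r$ on its inputs, let
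\[
L(r,v)=\log\frac{(rV)(v)}{Q_0(v)},\qquad v\in\cA,
\]
and write $L(x,v)$ when $r$ is the point mass $\delta_x$.

\begin{definition}[Rich channels]\label{def:rich}
A regular channel is rich if it has a restriction with at least two inputs such that, for each input $x$ of the restriction, some $c_x\in\mathbb R^{\cA}$ satisfies
\begin{gather}
\sum_v c_x(v)=\sum_v c_x(v)L(x,v)=0,\qquad \nu_x:=\sum_v c_x(v)L(x,v)^2\ne0,\label{eq:rich1}\\
h_x(r):=\sum_v c_x(v)L(r,v)\ \ge\ |r-P_0|^2\,(1-r(x))\quad\text{for all } r.\label{eq:rich2}
\end{gather}
\end{definition}

Thus $h_x$ vanishes only when $r$ carries no information on the input, or identifies it as $x$. The following shows that there are many rich channels.

\begin{proposition}\label{prop:rich}
(a) A regular channel is rich if its restriction to some four outputs has exactly two inputs and four distinct likelihood ratios.

(b) If $|\mathcal Y|\ge3q+1$, the set of rich channels has nonempty interior. Every regular channel can be moved into such an interior by adding $3q+1$ outputs of arbitrarily small probability.

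(c) Let $q$ be fixed, and let the rows be independent and uniform on the simplex. Then the channel is rich with probability tending to one as $|\mathcal Y|\to\infty$.
\end{proposition}

For example, (a) covers the $q$-ary symmetric channel whose crossover probability is drawn i.i.d.\ from four distinct values in $(0,1)$ and revealed to the receiver.

\begin{proof}
(a) Fix $x$. The four numbers $\zeta_v=V(v|x)/Q_0(v)-1$ are distinct, and
\[
L(r,v)=\log(1+m\zeta_v),\qquad m=\frac{r(x)-P_0(x)}{1-P_0(x)}\le1 .
\]
Choose $c_x\ne0$ orthogonal to $1$, $\zeta$ and $\log(1+\zeta)$. As a function of $m$, $h_x$ satisfies $h_x(0)=h_x'(0)=h_x(1)=0$. The polynomial $h_x'(m)\prod_v(1+m\zeta_v)$ is nonzero, and its degree is at most two because $\sum_vc_x(v)=0$. By Rolle's theorem it is a multiple of $m(m_0-m)$ with $0<m_0<1$. Choosing the sign of $c_x$, we get $h_x\ge c\,m^2(1-m)$, and scaling gives \eqref{eq:rich2}. A nontrivial combination of $1,L,L^2,e^L$ has at most three real zeros, so these four vectors span $\mathbb R^4$. Hence $\nu_x\ne0$.

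(b) Call $3q+1$ outputs a \emph{star} if their columns are proportional to $\mathbf 1+k\mathbf e_z$, for $z\in\mathcal X$ and $k=0,1,2,3$. Let $\cA$ be a star or a small perturbation of one. No inputs are merged, and it suffices to verify \eqref{eq:rich1}--\eqref{eq:rich2} with $W,P,Q$ in place of $V,P_0,Q_0$. Indeed, conditioning on $\cA$ adds to $L$ a term that does not depend on $v$. It also reparametrizes the simplex by a bi-Lipschitz map that fixes the vertices and takes $P$ to $P_0$.

First let $\cA$ be a star, and fix $x$. For each $z$, part (a) applied to the four columns $\mathbf 1+k\mathbf e_z$ gives a vector that satisfies \eqref{eq:rich1}, and whose function $h$ is at least $(r(z)-P(z))^2|r(z)-\delta_x(z)|$. The sum of these lower bounds vanishes only at $P$ and $\delta_x$. It is at least $c|r-P|^2$ near $P$ and at least $c(1-r(x))$ near $\delta_x$. A suitable positive combination of the $q$ vectors therefore satisfies \eqref{eq:rich1}--\eqref{eq:rich2}.

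This vector is orthogonal to the $q+1$ vectors $W(\cdot|x')/Q$ and $\ell(x,\cdot)$ on $\cA$, which are linearly independent. To see the independence, note that the columns of a star span $\mathbb R^q$, and that on the four columns $\mathbf 1+k\mathbf e_x$ the first $q$ vectors are affine functions of $e^{\ell(x,\cdot)}$. Consequently, when $P$ and the directions of the columns are perturbed, $c_x$ can be adjusted continuously so as to keep the orthogonality. Then $h_x$ still has a double zero at $P$ and a zero at $\delta_x$, and it changes little in $C^2$. So \eqref{eq:rich1}--\eqref{eq:rich2} persist, after scaling.

A star whose scale factors do not depend on $z$ is itself a regular channel, and it remains so when an output is split. This gives the first claim. For the second, use that channel with small probability and the given channel otherwise, on disjoint outputs. Regularity persists because a unique maximizer $P$ depends continuously on the channel.

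(c) Write $W(y|x)=E_{xy}/\sum_{y'}E_{xy'}$ with independent exponential variables $E_{xy}$. By the law of large numbers, $I(p)$ converges uniformly to a symmetric, strictly concave function. So $P$ tends to the uniform distribution. With probability tending to one, some $3q+1$ columns lie in any prescribed neighborhoods of the directions of a star. Now apply the perturbation argument of (b).
\end{proof}

\section{Bounds for Arbitrary Codebooks}

\begin{theorem}[Optimality of i.i.d.\ codebooks]\label{thm:main}
For a rich channel,
\[
\lim_{n\to\infty}\ \sup_M\ \sqrt n\,\big[\eiid(n,M)-\epsilon^*(n,M)\big]=0 .
\]
\end{theorem}

The proof occupies this section. We show that two competitive codewords either nearly coincide, or are as far apart as two independent ones. We then upgrade this to joint independence, which yields a Poisson bound.

\subsection{Scores}

If $\log M\le nC-n^{0.55}$, then $\eiid$ is negligible, by threshold decoding and Hoeffding's inequality. So fix any sequence of codebooks with $\log M\ge nC-n^{0.55}$.

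Let $\Pi$ be the law of a uniformly chosen codeword after a uniform permutation of its positions, and let $\bar Q=\Pi W$. This distribution is constant on each output type class $T$, and gives $T$ the same probability as the codebook does. Define the \emph{score} of a codeword, and a measure on pairs $(m,\yy)$, by
\[
s_m(\yy)=\log\frac{\sqrt n\,W(\yy|\xx_m)}{M\bar Q(\yy)},\qquad \mu(m,\yy)=\bar Q(\yy)e^{s_m(\yy)} .
\]
Thus $\mu$ is $\sqrt n$ times the joint law of the message and the output. Let $\yy^{i\to v}$ be $\yy$ with its $i$th letter replaced by $v$. Replacing a letter, or transposing two letters, changes every score by at most $K_0=-2\log\min W(y|x)$.

\begin{lemma}\label{lem:basic}
There are sets of \emph{good} pairs $(m,\yy)$ and of \emph{ordinary} types $T$ with the following properties.

(a) The pairs that have score at least $-\sqrt n$ and are not good have negligible $\mu$-measure. The types that are not ordinary have negligible $\bar Q$-probability.

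(b) A good pair has joint type $P\times W+O(n^{-1/5})$, and for all $i$ and $v$,
\begin{align}\label{eq:ratio}
\log\frac{\bar Q(\yy^{i\to v})}{\bar Q(\yy)}=\log\frac{Q(v)}{Q(y_i)}+O(n^{-1/5}).
\end{align}

(c) If $T$ is ordinary and $u\ge-\sqrt n$, then $\mu\{\yy\in T,\ u\le s_m\le u+1\}\le K\bar Q(T)$.
\end{lemma}

\begin{proof}
Let $p$ be the composition of the transmitted word. Fix inputs $x,x'$ and outputs $y,y'$ with $W(y|x)W(y'|x')\ne W(y'|x)W(y|x')$. In each codeword with $|p-P|\le n^{-1/5}$, mark $\lfloor cn\rfloor$ disjoint pairs of positions with inputs $(x,x')$. Let $\mathcal B$ be the union of three events:
\begin{enumerate}
\item the joint type differs from $p\times W$ by more than $n^{-0.45}$;
\item $\bar Q(\yy)<e^{-\sqrt n}(p'W)^n(\yy)$ for some composition $p'$;
\item $|p-P|\le n^{-1/5}$, and fewer than $c'n$ marked pairs receive the unordered outputs $\{y,y'\}$.
\end{enumerate}
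For small $c'$, the first and third have negligible probability by Hoeffding's inequality. The second depends only on $T$ and has probability at most $(n+1)^qe^{-\sqrt n}$. Call $T$ ordinary if $\PP(\mathcal B|T)\le1/n$. Call a pair good if it lies outside $\mathcal B$, its output type is ordinary, and its score is at least $-\sqrt n$. Markov's inequality gives (a).

Outside $\mathcal B$ the score is at most $n(I(p)-C)+O(n^{0.55})$. By \eqref{eq:concave}, a score of at least $-\sqrt n$ then forces $|p-P|=O(n^{-0.225})$. This proves the first claim of (b).

The ratio in \eqref{eq:ratio} is the conditional mean of $W(v|X_i)/W(y_i|X_i)$ given $\yy$, under $\Pi\times W$. By symmetry we may average it over all positions that carry the letter $y_i$. The average is a function of the joint type, and outside the first event it equals $T(v)/T(y_i)+O(n^{-0.45})$. Since $T$ is ordinary and $T=Q+O(n^{-1/5})$, we get \eqref{eq:ratio}.

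For (c), the event $\mathcal B$ contributes at most $n^{-1/2}\bar Q(T)$. For the remainder, condition on everything except the order of the outputs within the marked pairs that receive $\{y,y'\}$. This fixes $T$. The score becomes a constant plus a fixed nonzero multiple of a binomial variable, with a fixed parameter and at least $c'n$ trials. It falls in a unit interval with probability at most $K/\sqrt n$.
\end{proof}

Let $\lambda_u(T)$ be the mean number of codewords with score above $u$, when $\yy$ is uniform on $T$. By the lemma, for $u\ge-\sqrt n$ and ordinary $T$,
\begin{align}\label{eq:first}
\mu\{u\le s_m\le u+1\}\le K,\qquad \lambda_u(T)\le Ke^{-u}.
\end{align}
For fixed $D$, define the list $\cL_D(\yy)=\{m:s_m(\yy)\ge-D\}$. Under $\bar Q$ its size is bounded in probability, and with probability tending to one all its members form good pairs with $\yy$.

\subsection{Pairs of Competitors}

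Fix a restriction as in Definition~\ref{def:rich}, and call position $i$ \emph{active} if $y_i\in\cA$. In this subsection and the next, all averages, types and distances are taken over the active positions, and letters of codewords are read as inputs of $V$. Our modifications of $\yy$ never change the set of active positions. Put
\[
\pi_v(x)=\frac{P_0(x)V(v|x)}{Q_0(v)},\qquad d_0=1-\sum_vQ_0(v)\sum_x\pi_v(x)^2\in(0,1),
\]
and let $d(a,b)$ be the fraction of active positions in which codewords $a$ and $b$ differ.

\begin{lemma}[No intermediate distances]\label{lem:pairs}
Fix $D,\eta>0$. With $\bar Q$-probability tending to one, all $a,b\in\cL_D$ satisfy $d(a,b)<\eta$ or $|d(a,b)-d_0|<\eta$.
\end{lemma}

\begin{proof}
Let $J$ be one of the intervals $[\eta,d_0-\eta]$ and $[d_0+\eta,1]$, and let $\cN(a)=\{b:d(a,b)\in J\}$. Restrict $\mu$ to the pairs $(a,\yy)$ with $\cN(a)\neq\emptyset$. For such a pair write
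\[
s=s_a(\yy),\qquad z=\log\sum_{b\in\cN(a)}e^{s_b(\yy)},\qquad \varrho=\sqrt{1+s^2+z^2},
\]
and let $x_i$ be the $i$th letter of $\xx_a$. Let $r_i$ be the law of the $i$th letter of $\xx_b$ when $b\in\cN(a)$ is drawn with weight $e^{s_b}/V(y_i|x_{b,i})$. Put $H=\avg_i h_{x_i}(r_i)\ge0$. For a good pair, \eqref{eq:ratio} shows that replacing $y_i$ by $v\in\cA$ adds to $(s,z)$ the vector
\begin{align}\label{eq:incr}
\big(L(x_i,v)-L(x_i,y_i),\ L(r_i,v)-L(r_i,y_i)\big)+O(n^{-1/5}).
\end{align}

\emph{Step 1: an identity.} Let $R=n^{1/20}$. Let $F(s,z)$ be $O(R)$ and vanish for $|s|>2R$. Given constants $\omega_x$, define
\[
\cD F=\avg_i\ \omega_{x_i}\sum_v c_{x_i}(v)\,F\big(s(\yy^{i\to v}),z(\yy^{i\to v})\big).
\]
Given $a$, the active set and the inactive letters, the active letters are independent with laws $V(\cdot|x_i)$. Hence
\begin{align}\label{eq:identity}
\int\cD F\,d\mu=\int F\cdot\avg_i\frac{\omega_{x_i}c_{x_i}(y_i)}{V(y_i|x_i)}\,d\mu=o(1).
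\end{align}
For the last step, the average is $O(n^{-1/5})$ on good pairs because $\sum_vc_x(v)=0$, and $\mu\{|s|\le3R\}=O(R)$ by \eqref{eq:first}. Here and in Steps 2 and 3, pairs that are not good contribute negligibly.

\emph{Step 2: first order.} Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Take $\omega_x=1$ and $F=R\chi(s/R)\arctan(z/R)$. By \eqref{eq:incr}, \eqref{eq:rich1} and Taylor's formula,
\[
\cD F=H\,\partial_zF+O(1/R),
\]
and $\cD F=0$ for $|s|>3R$. The derivative $\partial_zF$ is nonnegative, and is at least $\frac12$ when $|s|,|z|\le R$. So \eqref{eq:identity} gives
\begin{align}\label{eq:H}
\int_{|s|,|z|\le R}H\,d\mu=O(1).
\end{align}

\emph{Step 3: second order.} Set $\theta_i=1$ if $r_i$ is closer to $\delta_{x_i}$ than to $P_0$, and $\theta_i=0$ otherwise. By \eqref{eq:rich2}, the distance from $r_i$ to the closer point is $O(h_{x_i}(r_i)^{1/2})$. Therefore $L(r_i,v)=\theta_iL(x_i,v)+O(h_{x_i}(r_i)^{1/2})$.

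Take $\omega_x=2/\nu_x$ and $F=\varrho\,\chi(4\varrho/R)$, whose derivatives of order $k$ are $O(\varrho^{1-k})$. Expand to second order, and use \eqref{eq:rich1} and $\sqrt h/\varrho\le h+\varrho^{-2}$. This gives
\[
\cD F=\avg_i(\partial_s+\theta_i\partial_z)^2F+O\big(H+\varrho^{-2}+n^{-1/5}\big),
\]
and $\cD F=0$ for $\varrho>R$. Over $\varrho\le R$ the error term has integral $O(1)$, by \eqref{eq:first} and \eqref{eq:H}. The main term has integral $O(1)$ over $R/4\le\varrho\le R$. For $\varrho<R/4$ it equals
\[
G:=\avg_i\frac{1+\theta_i^2+(z-\theta_is)^2}{\varrho^3}.
\]
Thus \eqref{eq:identity} gives $\int_{\varrho<R/4}G\,d\mu=O(1)$.

Now we use the choice of $J$. The mean of $d(a,b)$ over $\cN(a)$, with weights $e^{s_b}$, lies in $J$. It equals
\[
\avg_i\Big(1-\frac{r_i(x_i)V(y_i|x_i)}{(r_iV)(y_i)}\Big)=\avg_i\,(1-\theta_i)\big(1-\pi_{y_i}(x_i)\big)+O(\sqrt H).
\]
For a good pair, $\avg_i(1-\pi_{y_i}(x_i))=d_0+o(1)$. So if $H$ is below a small constant, each of the two values of $\theta_i$ occurs at a fraction at least $\eta/2$ of the positions. Since $z^2+(z-s)^2\ge(s^2+z^2)/3$, we then have $G\ge\eta/(6\varrho)$. In all cases $1/\varrho\le K(G+H)$, and hence
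\begin{align}\label{eq:log}
\int_{\varrho<R/4}\frac{d\mu}{\varrho}=O(1).
\end{align}

\emph{Step 4: transport.} Fix $D'\ge D$, and let $E$ be the set of good pairs with $|s|\le D'$ and $|z|\le\log n$. Choose $x\in\mathcal X$ and $v,v'\in\cA$ with $\beta:=\ell(x,v)-\ell(x,v')>0$, which is possible by \eqref{eq:rich1}. Starting from $\mu$ restricted to $E$, repeat the following $k\le R$ times: choose a uniform position with input $x$ and output $v$, and change its output to $v'$.

Each step maps the uniform law on a conditional type class to the uniform law on another one. The $\mu$-measures of the two classes have ratio $1+O(n^{-1/5})$. Hence all the transported measures are at most $2\mu$, and apart from negligible mass the pair stays good throughout. By \eqref{eq:incr}, the set
\[
E_k=\{|s+k\beta|\le D'+1,\ |z|\le\log n+K_0k\}
\]
has measure at least $\mu(E)/2$, up to a negligible term. For $\log n\le k\le cR$ we have $\varrho\le Kk<R/4$ on $E_k$, and each pair lies in boundedly many $E_k$. Thus \eqref{eq:log} gives $\mu(E)\sum_k1/k=O(1)$, that is, $\mu(E)=O(1/\log n)$.

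Finally, suppose that $a,b\in\cL_D(\yy)$ and $d(a,b)\in J$, with $(a,\yy)$ good. Then $(a,\yy)\in E$, or $s_a>D'$, or $\sum_me^{s_m}>n$. Under $\bar Q$, these three possibilities have probability at most $e^{D'}\mu(E)$, $Ke^{-D'}+o(1)$ and $n^{-1/2}$, respectively. Let $n\to\infty$ and then $D'\to\infty$.
\end{proof}

\subsection{Tuples of Competitors}

Call a tuple of codewords \emph{separated} if its pairwise distances are at least $d_0/2$. The next two proofs share the following experiment.

Fix an integer $N$. Draw $\YY^0\sim\bar Q$, and obtain $\YY$ from it by $N$ transpositions of independent, uniformly chosen active positions. Then $\YY\sim\bar Q$, and $\YY$ has the type of $\YY^0$. Only members of $\cL:=\cL_{D+K_0N}(\YY^0)$ can belong to $\cL_D(\YY)$. When the $2N$ positions are distinct, the transposition $(i,j)$ multiplies $e^{s_m}$ by
\[
\Theta_m=\frac{V(y_j|x_{m,i})\,V(y_i|x_{m,j})}{V(y_i|x_{m,i})\,V(y_j|x_{m,j})},
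\]
where $y_i,y_j$ are letters of $\YY^0$. If the letters $x_{m,i},x_{m,j}$ were independent with laws $\pi_{y_i},\pi_{y_j}$, direct computation would give
\begin{align}\label{eq:moments}
\EE\,\Theta_m=1,\qquad \EE\sqrt{\Theta_m}=\Big(\sum_x\sqrt{\pi_{y_i}(x)\pi_{y_j}(x)}\Big)^2=:B(y_i,y_j).
\end{align}

Scan $\cL$ in order of decreasing score. Call a word a \emph{leader} if it is at distance at least $d_0/2$ from all earlier leaders. Write $o_P(1)$ for a term that tends to zero in probability as $n\to\infty$ with $N$ fixed. By Lemma~\ref{lem:pairs}, the leaders are at mutual distance $d_0+o_P(1)$, and each word of $\cL$ is within $o_P(1)$ of a leader whose score is no smaller. The size of $\cL$ is bounded in probability. So with probability tending to one, either $\cL$ is empty, or the $2N$ positions are distinct and every word agrees with its leader on them. In that case no word overtakes its leader.

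\begin{lemma}[Joint independence]\label{lem:tuples}
Fix $k,D,\eta$. With $\bar Q$-probability tending to one, the joint type of $\yy$ and any separated $k$-tuple in $\cL_D$ is within $\eta$, in every entry, of $Q_0(v)\prod_{j=1}^k\pi_v(x_j)$.
\end{lemma}

\begin{proof}
For $k=1$ this follows from Lemma~\ref{lem:basic}. Let $k\ge2$, and assume the claim for $k-1$ and all $D,\eta$. Call a $k$-tuple of distinct leaders \emph{dependent} if its joint type with $\YY^0$ deviates by more than $\eta/2$. If the claim fails at $\YY$, then, outside an event of probability $o(1)$, some dependent tuple lies in $\cL_D(\YY)$.

We first count dependent tuples. To a leader $b$ associate the function $f_b(i,x)=\mathbf 1\{x_{b,i}=x\}-\pi_{y_i}(x)$, and use the inner product $\avg_i\sum_x$. Then
\[
\langle f_b,f_{b'}\rangle=d_0-d(b,b')+o_P(1).
\]
So the Gram matrix of the leaders is $d_0I+o_P(1)$, and its norm is at most one with probability tending to one. Fix $k-1$ leaders. By the induction hypothesis, a leader $b$ can complete them to a dependent tuple only if $|\langle f_b,f\rangle|\ge\eta/3$ for one of at most $|\cA|q^k$ indicator functions $f$ of norm at most one. By Bessel's inequality there are at most $K_1=9|\cA|q^k/\eta^2$ such $b$. Put $w_m=e^{s_m(\YY^0)}$ and $\Sigma=\sum_{m\in\cL}w_m$. Using $\sqrt{ww'}\le(w+w')/2$, we get
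\begin{align}\label{eq:count}
\sum_{(m_1,\dots,m_k)\text{ dependent}}\sqrt{w_{m_1}w_{m_2}}\,\prod_{j\ge3}w_{m_j}\le K_1\Sigma^{k-1}.
\end{align}

Given $\YY^0$, one transposition multiplies a term of \eqref{eq:count} by a factor whose mean is
\[
\tfrac12\,\EE\Big[\Big(\Theta_{m_1}+\Theta_{m_2}-\big(\sqrt{\Theta_{m_1}}-\sqrt{\Theta_{m_2}}\big)^2\Big)\prod_{j\ge3}\Theta_{m_j}\Big].
\]
The first two terms involve only $k-1$ leaders each. By the induction hypothesis and \eqref{eq:moments}, they contribute $1+o_P(1)$. For the third term, let $g_i(v)=\log\frac{V(v|x_{m_1,i})}{V(v|x_{m_2,i})}$. Then
\[
\log(\Theta_{m_1}/\Theta_{m_2})=\big[g_i(y_j)-g_i(y_i)\big]+\big[g_j(y_i)-g_j(y_j)\big].
\]
Given the letters $y_i,y_j$, the two brackets are independent. Their means are $o_P(1)$, because both words have the same asymptotic joint type with $\YY^0$. The function $g_i$ is nonconstant at a fraction $d_0+o_P(1)$ of the positions, so the logarithm has second moment at least $c$. The factors $\Theta_m$ are bounded above and below. Hence the mean factor is at most $1-c$, with $c$ independent of $N$.

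By Markov's inequality, the conditional probability that a dependent tuple lies in $\cL_D(\YY)$ is at most
\[
e^{(k-1)D}K_1\Sigma^{k-1}(1-c)^N+o_P(1).
\]
By \eqref{eq:first}, the scores up to $N$ contribute $O(N)$ to $\EE\Sigma$, and a larger score occurs with probability at most $Ke^{-N}+o(1)$. So $\Sigma\le N^2$ except with probability $O(1/N)+o(1)$. Let $n\to\infty$ and then $N\to\infty$.
\end{proof}

\begin{lemma}[Poisson bound]\label{lem:poisson}
For each fixed $u$, with $T$ drawn under $\bar Q$,
\[
\EE\Big[e^{-\lambda_u(T)}-\bar Q\big(\max_ms_m\le u\,\big|\,T\big)\Big]_+\to0 .
\]
\end{lemma}

\begin{proof}
Run the experiment with $D=|u|+1$. Let $\mathcal F$ be generated by $\YY^0$ and by its letters at the $2N$ chosen positions, but not by the positions themselves. Put $p_m=\PP(s_m(\YY)>u|\mathcal F)$ and $\Lambda=\sum_{m=1}^Mp_m$. Then $\EE[\Lambda|T]=\lambda_u(T)$.

Apply Lemma~\ref{lem:tuples} to the tuple of all leaders, whose length is bounded in probability. Given $\mathcal F$, the letters of the leaders at the chosen positions are independent with the laws $\pi_v$, up to $o_P(1)$ in total variation. Since no word overtakes its leader,
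\[
\PP\big(\max_ms_m(\YY)\le u\,\big|\,\mathcal F\big)\ge\prod_{m\text{ leader}}(1-p_m)-o_P(1).
\]
By \eqref{eq:moments} and Markov's inequality, each leader has
\[
p_m\le e^{(s_m(\YY^0)-u)/2}\prod B(y_i,y_j)+o_P(1),
\]
where the product is over the $N$ transpositions. We have $B\le1$, with strict inequality for some pair of letters. The largest score is bounded above in probability. Hence for fixed $\eta\le\frac12$, all leaders have $p_m\le\eta$ with probability tending to one as $n\to\infty$ and then $N\to\infty$. In that case the product over the leaders is at least $e^{-\Lambda/(1-\eta)}\ge e^{-\Lambda}-\eta$. Now condition on $T$, use Jensen's inequality $\EE[e^{-\Lambda}|T]\ge e^{-\lambda_u(T)}$, and let $\eta\to0$.
\end{proof}

\subsection{Comparison with the Ensemble}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:ML}, the codebook succeeds with probability
\[
\frac1{\sqrt n}\int e^u\,\EE\,\bar Q\big(\max_ms_m>u\,\big|\,T\big)\,du .
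\]
The types that are not ordinary contribute at most their probability, which is negligible. At any $\yy\in T$, a word drawn from $\Pi$ has score above $u$ with probability $\lambda_u(T)/M$. So the i.i.d.\ ensemble with law $\Pi$ succeeds with probability at least
\[
\frac1{\sqrt n}\int e^u\,\EE\big[1-e^{-\lambda_u(T)}\big]\,du .
\]
For ordinary $T$, the union bound and \eqref{eq:first} give
\[
\bar Q\big(\max_ms_m>u\,\big|\,T\big)-\big(1-e^{-\lambda_u(T)}\big)\le\min\{1,\lambda_u(T)^2\}\le\min\{1,Ke^{-2u}\}.
\]
The right side is integrable against $e^u\,du$. By Lemma~\ref{lem:poisson} and dominated convergence, the codebook exceeds the ensemble by at most $o(n^{-1/2})$. The sequence of codebooks was arbitrary, and $\epsilon^*\le\eiid$ always holds.
\end{proof}

\begin{remark}
Ties need no separate treatment in this proof. Since the transpositions preserve the output type, the comparison with the ensemble is made at each score level, even when the scores lie on a lattice.
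\end{remark}

\section{I.I.D. Codebooks}

We now evaluate $\eiid$. Call the channel \emph{nonlattice} if the numbers
\[
\log\frac{W(y|x)W(y'|x')}{W(y'|x)W(y|x')}
\]
generate a dense subgroup of $\mathbb R$. Almost every channel with at least three outputs is nonlattice. In this section the channel is regular and nonlattice, $\epsilon\in(0,1)$ is fixed, and $t=\Phi^{-1}(1-\epsilon)$.

Let $\sigma^2$ and $\kappa_3$ be the second and third central moments of $\ell(X,Y)$ under $P\times W$, and let $\sigma_x^2$ be its variance given $X=x$. Let $\mathcal H$ be the space of functions on $\mathcal Y$ with zero mean under $Q$, with the inner product of $L^2(Q)$. Let $U\subseteq\mathcal H$ be the span of the functions $\beta_x=W(\cdot|x)/Q-1$. Define $\alpha\in U$ and $g\in\mathcal H$ by
\[
\langle\alpha,\beta_x\rangle=\frac{\sigma_x^2-\sigma^2}{2\sigma},\qquad g(y)=\frac{\EE[\ell(X,Y)|Y=y]-C}{\sigma}.
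\]
The first system has a unique solution, since the only linear relation among the $\beta_x$ is $\sum_xP(x)\beta_x=0$. The subscripts $U$ and $\perp$ denote projections on $U$ and its orthogonal complement. Put $\rho_1=\|g_U\|^2$, $\rho_2=\|g_\perp\|^2$, and
\begin{align*}
u_n&=nC-\sigma t\sqrt n+\frac{\kappa_3(t^2-1)}{6\sigma^2}+t^2\Big(\frac{\|\alpha\|^2}2-\langle\alpha,g\rangle\Big),\qquad f_n=\frac{\varphi(t)}{\sigma\sqrt n},\\
\Delta&=\frac12\Big[\rho_2(t^2-1)-\log(1-\rho_2)+\frac{\rho_1\rho_2}{1-\rho_2}\Big].
\end{align*}
Finally, $\gamma=0.5772\ldots$ is Euler's constant.

\subsection{Local Estimates}

Following \cite{Moulin}, we perturb the output distribution to $Q_n=Q\,(1-t\alpha/\sqrt n)$. For a word $\xx$ of composition $p$ and an output $\yy$ of type $T$, define
\[
S=\log\frac{W(\yy|\xx)}{Q_n^n(\yy)}-u_n,\qquad \xi=\sqrt n\,\frac{T-Q_n}{Q}\in\mathcal H,\qquad m_{\xx}=\sqrt n\,\frac{pW-Q_n}{Q}\in U .
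\]
Let $v_n$ be the cell volume of the lattice on which $\xi$ lies. Let $Z$ be Gaussian on $\mathcal H$, with mean $-tg$, covariance $I-\sum_xP(x)\beta_x\otimes\beta_x-g\otimes g$, and density $\phi_Z$. Call $\xx$ \emph{central} if $|p-P|\le n^{-0.3}$, and let $\PP_{\xx}$ be the law of the output given $\xx$.

\begin{lemma}\label{lem:local}
The following hold uniformly in central $\xx$.

(a) $\PP_{\xx}(S<0)=\epsilon+o(f_n)$.

(b) For a fixed bounded interval $J$, $\PP_{\xx}(T,\,S\in J)=f_nv_n\big(|J|\,\phi_Z(\xi-m_{\xx})+o(1)\big)$ uniformly in $T$. For all unit intervals $J$, this probability is at most $Kf_nv_n$.

(c) For all unit intervals $J$ and all $r\ge0$, $\PP_{\xx}(S\in J,\ \|\xi-m_{\xx}\|\ge r)\le Kf_ne^{-cr^2}$.
\end{lemma}

\begin{proof}
The output counts and $S$ are sums of independent bounded vectors of $q$ kinds, each kind appearing a linear number of times. Suppose that $\vartheta(y)+\omega\ell(x,y)$ is constant in $y$ modulo $2\pi$, for every $x$. Then $\omega=0$ by the nonlattice assumption, and $\vartheta$ is constant modulo $2\pi$. The same argument over the reals shows that the limiting covariance is nonsingular. In particular, $\phi_Z$ exists and $\rho_2<1$.

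By continuity, the joint characteristic function is therefore exponentially small on compact sets that avoid the dual lattice of the counts. Near the origin it has a Gaussian majorant and the usual Taylor expansion, uniformly in $\xx$. These are the estimates required by the Fourier proofs of the Edgeworth expansion \cite[Sec.~XVI.4]{Feller} and of the local limit theorem \cite{Stone}. The first gives
\[
\PP_{\xx}(S<0)=\Phi(z)-\frac{\kappa_3(z^2-1)\varphi(z)}{6\sigma^3\sqrt n}+o(n^{-1/2}),\qquad z=-\frac{\EE S}{\sqrt{\operatorname{Var}S}}.
\]
The second says that $\PP_{\xx}(T,S\in J)$ equals the Gaussian density of $(\xi,S)$ times $v_n|J|$, up to $o(f_nv_n)$, uniformly in $T$ and in the location of $J$.

With $\delta_p=\sum_xp(x)\langle\alpha,\beta_x\rangle$, expanding $\log Q_n$ gives
\[
\EE S+u_n=nC+t\delta_p\sqrt n+\tfrac12t^2\|\alpha\|^2+o(1),\qquad \sqrt{\operatorname{Var}S}=(\sigma+\delta_p)\sqrt n+t\langle\alpha,g\rangle+o(1).
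\]
So $z=-t+\kappa_3(t^2-1)/(6\sigma^3\sqrt n)+o(n^{-1/2})$, which proves (a). The limiting covariance of $\xi$ is $I-\sum_xP(x)\beta_x\otimes\beta_x$, and its limiting covariance with $S/(\sigma\sqrt n)$ is $g$. Gaussian conditioning gives (b).

For (c), split the word into two halves of nearly equal composition. One half must contribute at least $r/2$ to $\|\xi-m_{\xx}\|$. Apply Hoeffding's inequality to that half and the Berry--Esseen bound to the other.
\end{proof}

By (b) and (c), the law of $(S,\xi-m_{\xx})$, divided by $f_n$, converges on bounded ranges of $S$ to the product of Lebesgue measure and the law of $Z$. Let $\theta$ be bounded and uniformly continuous, and let $G$ be an independent integrable variable. Then (a) and dominated convergence give, uniformly in central $\xx$,
\begin{align}\label{eq:shift}
\PP_{\xx}\big(S\ge\theta(\xi)+G\big)=1-\epsilon-f_n\big(\EE\,\theta(m_{\xx}+Z)+\EE G+o(1)\big).
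\end{align}

We need one Gaussian computation. Let
\[
\xi'=\xi_U+g_U\,\frac{\langle g_\perp,\xi_\perp+tg_\perp\rangle}{1-\rho_2}.
\]
The corresponding component $Z'$ of $Z$ is independent of $Z_\perp$, and its covariance is less than $I_U$. We can therefore choose an independent Gaussian $m\in U$ such that $m+Z'$ is standard. Let $\phi$ be the density of $m+Z$, let $\phi_0$ be the standard Gaussian density on $\mathcal H$, and put $\tau=\log(\phi/\phi_0)$.

Fix $\xi'$, and let $\xi_\perp$ have the law of $Z_\perp$, namely $N(-tg_\perp,I-g_\perp\otimes g_\perp)$. Then
\begin{align}\label{eq:equal}
\EE\,\tau(\xi)=D\big(Z_\perp\,\|\,N(0,I)\big)+\tfrac12\,\EE\big[\|\xi_U\|^2-\|\xi'\|^2\big]=\Delta .
\end{align}
In particular, $\EE\,\tau(m_0+Z)=\Delta$ for \emph{every} $m_0\in U$. This will equalize the error probabilities of different compositions.

\subsection{The Best Ensemble}

\begin{proposition}\label{prop:iid}
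Let the channel be regular and nonlattice, and let $\log M=u_n-\log f_n-\Delta-\gamma+w+o(1)$ with $w$ fixed.

(a) $\eiid(n,M)\ge\epsilon+f_n(w-o(1))$.

(b) For each $\eta>0$ there is a permutation-invariant $\Pi$, supported on central words, with the following property. Uniformly over $\xx$ in its support, the ensemble error probability given that $\xx$ is sent is at most $\epsilon+f_n(w+\eta+o(1))$, even if ties are counted as errors.
\end{proposition}

\begin{proof}
Write $M=e^{u_n+b}/f_n$, so that $b=w-\Delta-\gamma+o(1)$.

(a) Fix any $\Pi$. Bound the maximum in \eqref{eq:ML} by the maximum over central words plus the maximum over the other words.

For the other words, use the bound
\[
\max_mW(\yy|\xx_m)\le\sum_p\frac{M(pW)^n(\yy)}{n^{q+1}}+\sum_mW(\yy|\xx_m)\,\mathbf 1\Big\{W(\yy|\xx_m)>\frac{M(p_mW)^n(\yy)}{n^{q+1}}\Big\},
\]
where $p_m$ is the composition of $\xx_m$. The first sum contributes $O(n^{-2})$. Let $\delta=|p_m-P|>n^{-0.3}$. The log-likelihood ratio in the indicator has mean at most $nC-cn\delta^2$ and variance $n(\sigma^2+O(\delta))$. So the indicator has $\PP_{\xx_m}$-probability at most $1-\epsilon-cn^{-0.1}$. This follows from the Berry--Esseen bound for small $\delta$, and from Chebyshev's inequality otherwise.

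For the central words, let $\lambda=\lambda_u(\yy)=M\Pi\{\xx\text{ central},\,S>u\}$. Their contribution is
\[
f_ne^{-b}\,\EE_{Q_n^n}\int e^u\big[1-(1-\lambda/M)^M\big]\,du .
\]
The bracket is at most $(1+1/M)(1-e^{-\lambda})$. Bound the concave function $1-e^{-\lambda}$ by its tangent at $\lambda_0=e^{\theta(\xi)-u}$, which is $1-(1+\lambda_0)e^{-\lambda_0}+\lambda e^{-\lambda_0}$. Integrating over $u$, the contribution is at most
\begin{align}\label{eq:tangent}
f_ne^{-b}\,\EE_{Q_n^n}e^{\theta(\xi)}+\sum_{\xx\text{ central}}\Pi(\xx)\,\PP_{\xx}\big(S\ge\theta(\xi)+G_1+G_2\big)+O(1/M).
\end{align}
Here $G_1$ is standard exponential, and $G_2$ is independent with $\PP(G_2\le z)=\exp(-e^{-z})$. Their means are $1$ and $\gamma$.

Take $\theta=b+\Delta+\chi_1(\xi')\chi_2(\xi_\perp)(\tau-\Delta)$, where $\chi_1,\chi_2$ are continuous, compactly supported cutoffs. Given $\eta>0$, choose first $\chi_1$ and then $\chi_2$ equal to one on a large enough ball. By \eqref{eq:equal} and $\int\phi_0e^\tau=1$,
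\[
\int\phi_0\,e^{\theta-b}\le1+\eta,\qquad \inf_{m_0\in U}\EE\,\theta(m_0+Z)\ge b+\Delta-\eta .
\]
Under $Q_n^n$ the vector $\xi$ is asymptotically standard Gaussian, so the first term of \eqref{eq:tangent} is at most $f_n(1+\eta+o(1))$. By \eqref{eq:shift}, each probability in \eqref{eq:tangent} is at most $1-\epsilon-f_n(w+1-\eta-o(1))$. The bound for the non-central words is smaller still. Hence the success probability is at most $1-\epsilon-f_n(w-2\eta-o(1))$, and $\eta$ is arbitrary.

(b) Condition the Gaussian $m$ on a ball of probability at least $e^{-\eta}$. The density $\tilde\phi$ of $m+Z$ then satisfies $\tilde\tau:=\log(\tilde\phi/\phi_0)\le\tau+\eta$. Define $\Pi$ by drawing $m$, choosing a composition with $m_{\xx}=m+O(n^{-1/2})$, and taking a uniform word of that composition.

For $\yy\in T$, let $\lambda_u(\yy)=M\Pi\{S\ge u\}$. A change of measure gives
\[
\lambda_u(\yy)=\frac{e^b}{f_n\,Q_n^n(T)}\ \EE_{\Pi\times W}\big[e^{-S};\ T,\ S\ge u\big].
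\]
By Stirling's formula, $Q_n^n(T)=v_n(\phi_0(\xi)+o(1))$ and $Q_n^n(T)\ge cv_ne^{-K\|\xi\|^2}$. So Lemma~\ref{lem:local}(b) gives
\[
\lambda_u(\yy)=e^{b+\tilde\tau(\xi)-u}(1+o(1))
\]
locally uniformly in $(u,\xi)$, and $\lambda_u(\yy)\le Ke^{K\|\xi\|^2-u}$ everywhere.

The error probability given $\xx$ is at most $\EE_{\xx}[1-(1-\lambda_S/M)^M]$. Subtract $\PP_{\xx}(S<0)$ and divide by $f_n$. On $S\ge0$ we may pass to the limit by the global bound on $\lambda_u$ and Lemma~\ref{lem:local}(c), since $m_{\xx}$ is bounded. On $S<0$ the integrand is negative, and we use Fatou's lemma. Since $\int[1-\exp(-e^{\theta-s})-\mathbf 1\{s<0\}]\,ds=\theta+\gamma$, the result is at most
\[
b+\gamma+\EE\,\tilde\tau(m_{\xx}+Z)+o(1)\le w+\eta+o(1),
\]
by \eqref{eq:equal}. Lemma~\ref{lem:local}(a) completes the proof.
\end{proof}

\section{Maximal Error Probability}

The ensemble of Proposition~\ref{prop:iid}(b) is fair on average over the competitors. We now show that almost all words of a single codebook share this fairness. Deleting only a small fraction of the words is a known device for error exponents \cite{Cocco}. Here we need it at a much finer scale.

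\begin{theorem}[The constant term]\label{thm:const}
Let the channel be rich and nonlattice, and fix $\epsilon\in(0,1)$. Then both $\log M^*(n,\epsilon)$ and $\log\overline M{}^*(n,\epsilon)$ equal
\begin{align}\label{eq:const}
nC-\sigma t\sqrt n+\frac12\log(2\pi n\sigma^2)+\frac{\kappa_3(t^2-1)}{6\sigma^2}+\frac{t^2}2\big(1+\|\alpha\|^2-2\langle\alpha,g\rangle\big)-\Delta-\gamma+o(1).
\end{align}
In particular, $\overline M{}^*(n,\epsilon)/M^*(n,\epsilon)\to1$.
\end{theorem}

\begin{proof}
The expression \eqref{eq:const} is $u_n-\log f_n-\Delta-\gamma+o(1)$. For every $w>0$, Theorem~\ref{thm:main} and Proposition~\ref{prop:iid}(a) give $\epsilon^*(n,M)>\epsilon$ for large $n$. Since $\epsilon^*$ is nondecreasing in $M$ and $\overline M{}^*\le M^*$, both upper bounds follow.

For the lower bound, take the ensemble of Proposition~\ref{prop:iid}(b) with $w=-2\eta$. Let $e_1$ be the error probability of message $1$ in the drawn codebook, with ties counted as errors. Condition on $\XX_1=\xx$, and let $\YY,\YY'$ be two independent outputs of $\xx$. The variance of $e_1$ is the mean, over $\YY,\YY'$, of the covariance of the two success indicators.

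Let $a,a'$ be the probabilities that one competitor is at least as likely as $\xx$ at $\YY$ and at $\YY'$, and let $a''$ be the probability of both. The covariance is
\[
(1-a-a'+a'')^{M-1}-\big[(1-a)(1-a')\big]^{M-1}\le\min\{1,Ma''\}.
\]
We have $\Pi\le e^{o(n)}P^n$, so Markov's inequality gives
\[
a''\le e^{o(n)}\prod_{i=1}^n\frac{\sum_xP(x)W(Y_i|x)W(Y_i'|x)}{W(Y_i|x_i)W(Y_i'|x_i)}.
\]
The logarithm of the product has mean $-nI(X;Y,Y')+o(n)$. Moreover $I(X;Y,Y')>C$, since the posterior of $X$ given $Y$ has full support and the rows are distinct. By Hoeffding's inequality, $Ma''\le e^{-cn}$ except with probability $e^{-cn}$. So the conditional variance of $e_1$ is exponentially small.

By Chebyshev's inequality, the expected fraction of messages whose error probability exceeds its conditional mean by more than $1/n$ tends to zero. Choose a codebook in which this fraction is at most its expectation, and delete those messages. Under any deterministic ML decoder, each remaining message has error probability at most $\epsilon-f_n(\eta-o(1))<\epsilon$. Let $\eta\to0$.
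\end{proof}

\begin{remark}
By \eqref{eq:equal}, $\Delta=D(\phi\|\phi_0)\ge0$. Moulin's upper bound \cite{Moulin}, with the sign correction noted in \cite{YKE}, is \eqref{eq:const} without the term $-\Delta-\gamma$. On rich nonlattice channels it is therefore loose by exactly $\gamma+\Delta$ nats.
\end{remark}

\begin{remark}
The channel skewness of \cite{YKE} is the coefficient of $t^2$ in \eqref{eq:const}. For rich nonlattice channels it thus equals
\[
\frac{\kappa_3}{6\sigma^2}+\frac12\big(1-\rho_2+\|\alpha\|^2-2\langle\alpha,g\rangle\big).
\]
\end{remark}

\begin{remark}
Some assumption on the channel is needed in Theorem~\ref{thm:main}. On a noiseless channel with $M=q^n$ we have $\epsilon^*=0$, while $\eiid\to1/e$. Richness enters the proof only through Lemma~\ref{lem:pairs}. Our argument for that lemma does not apply to the BSC, where \eqref{eq:rich1} has no solution.
\end{remark}

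\begin{thebibliography}{99}

\bibitem{HKE} E. Haim, Y. Kochman, and U. Erez, ``The importance of tie-breaking in finite-blocklength bounds,'' arXiv:1302.2183, 2013.

\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.

\bibitem{TT} M. Tomamichel and V. Y. F. Tan, ``A tight upper bound for the third-order asymptotics for most discrete memoryless channels,'' arXiv:1212.3689, 2012.

\bibitem{Moulin} P. Moulin, ``The log-volume of optimal codes for memoryless channels, asymptotically within a few nats,'' arXiv:1311.0181, revised 2016.

\bibitem{YKE} R. C. Yavas, V. Kostina, and M. Effros, ``Third-order analysis of channel coding in the small-to-moderate deviations regime,'' arXiv:2203.01418, 2022.

\bibitem{Honda} J. Honda, ``Comprehensive analysis on exact asymptotics of random coding error probability,'' arXiv:1707.04401, 2017.

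\bibitem{Taricco} G. Taricco, ``Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint,'' arXiv:2612.29212, 2026.

\bibitem{HK} S. Hoehner and G. Kur, ``On the optimality of random partial sphere coverings in high dimensions,'' arXiv:2501.10607, revised 2026.

\bibitem{Liggett} T. M. Liggett, ``Random invariant measures for Markov chains, and independent particle systems,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~45, pp.~297--313, 1978.

\bibitem{RA} A. Ruzmaikina and M. Aizenman, ``Characterization of invariant measures at the leading edge for competing particle systems,'' \emph{Ann. Probab.}, vol.~33, pp.~82--113, 2005.

\bibitem{AC} M. Aizenman and P. Contucci, ``On the stability of the quenched state in mean-field spin-glass models,'' \emph{J. Stat. Phys.}, vol.~92, pp.~765--783, 1998.

\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. Wiley, 1971.

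\bibitem{Stone} C. Stone, ``On local and ratio limit theorems,'' in \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, vol.~II, part~2, 1967, pp.~217--224.

\bibitem{Cocco} G. Cocco, A. Guill\'en i F\`abregas, and J. Font-Segura, ``A refinement of expurgation,'' arXiv:2307.12162, 2023.

\end{thebibliography}

\end{document}
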